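\documentclass{article}
\usepackage[letterpaper]{geometry}
\usepackage{amsmath,amssymb,amsthm}
\newtheorem{thm}{Theorem}[section]
\newtheorem{lem}[thm]{Lemma}
\newtheorem{cor}[thm]{Corollary}
\theoremstyle{definition}\newtheorem{defn}[thm]{Definition}
\theoremstyle{remark}\newtheorem{rem}{Remark}
\newcommand{\F}{\mathbb{F}}
\newcommand{\E}{\mathbb{E}}
\newcommand{\one}{\mathbf{1}}
\newcommand{\wt}{\operatorname{wt}}
\newcommand{\near}{\operatorname{near}}
\newcommand{\far}{\operatorname{far}}

\begin{document}
\title{TILT: Fixed-Length Sparse Storage for\\ List Decoding by Linear-Size Circuits}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
We construct explicit codes of constant rate that are encoded, and list decoded from a $1-\varepsilon$ fraction of adversarial errors, by deterministic Boolean circuits of linear size. The alphabet has constant size and the output list has at most $2/\varepsilon$ entries. For binary codes we reach the fraction $1/2-\varepsilon$. Linear time was known for these tasks on a random access machine. For circuits, the best published bound that we know, even for unique decoding from a small constant fraction of errors, is $O(n\log n)$.

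Our main tool, Tetra-Iterated Line Tables (TILT), adapts the tetration ladder of the fixed-length quantizer of Mayekar and Tyagi. It turns a local computation on a suitable expander into a circuit of linear size, provided that the supports of the arrays involved decay geometrically.

We also obtain linear-size encoders and unique decoders for codes of any rate $R$, up to the nearly optimal error fraction $(1-R-\varepsilon)/2$.
\end{abstract}

\tableofcontents

\section{Introduction}
An iterative decoder for an expander code removes a constant fraction of the remaining errors in each round. A program can follow the errors, so its total work is a geometric series and is linear in the block length $n$. A circuit has its wires fixed before the errors are known. Implemented directly, it pays for all $n$ positions in each of $\log n$ rounds.

We ask whether this loss is necessary: can a code of constant rate be encoded and decoded with a constant number of \emph{gates} per message bit? We treat two decoding tasks. In \emph{unique decoding} the circuit must output the message. In \emph{list decoding} it outputs a few candidates, and almost all the symbols may be corrupted. The answer is positive for both.

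\subsection{Prior work}
Good codes with linear-size encoding circuits go back to Gelfand, Dobrushin, and Pinsker~\cite{GDP}. Building on expander codes~\cite{SS}, Spielman~\cite{Sp} gave explicit codes with linear-size encoders and with decoders that take linear time on a random access machine (RAM). His decoding circuits have size $O(n\log n)$. Encoding circuits have since been studied in fine detail; see~\cite{DL}, which quotes the same bound for decoding. For quantum codes, Wills, Lin, Zhang, and Hsieh~\cite{WLZH} state a linear gate count for sequential decoding and $O(n\log n)$ for parallel decoding. We read the former as a count of the steps of an adaptive procedure, as in~\cite{Sp}.

Guruswami and Indyk~\cite{GI05} used the transformation of~\cite{AEL} to bring linear-time unique decoding close to the Singleton bound. In~\cite{GI03} they constructed constant-rate codes that are list decodable from a $1-\varepsilon$ fraction of errors in linear time. This is the result closest to ours. Their decoder is a randomized RAM algorithm based on spectral partitioning. Much better rates are known in near-linear time~\cite{HRW,GHKS,ST}. None of these results gives a list decoding circuit of linear size.

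A gap of a similar kind arises in quantization, between variable-length and fixed-length codes. The quantizer RATQ of Mayekar and Tyagi~\cite{MT} nearly closes it by using a short ladder of dynamic ranges that grows as a tetration. We carry this idea over to circuits. Iterated logarithms and flags shared by blocks also appear in circuits for compaction~\cite{ALS,KK}. Those circuits rearrange a sparse array once, whereas we must keep computing on it after it has been compressed.

\subsection{Our contributions}
Our main result is Theorem~\ref{t:main}. For each $\varepsilon>0$ it gives explicit codes of rate $2^{-O(1/\varepsilon)}$ with deterministic linear-size circuits for encoding and for list decoding from a $1-\varepsilon$ fraction of errors. Corollary~\ref{c:binary} gives binary codes for the fraction $1/2-\varepsilon$. The order of the circuit size is optimal, and the limits $1$ and $1/2$ on the error fraction cannot be improved.

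The list decoder calls a unique decoder, which must itself have linear size. We construct one in Theorem~\ref{t:unique}, removing the logarithmic factor from Spielman's bound. Corollary~\ref{c:mds} extends it to nearly half the Singleton bound.

We do not achieve list decoding capacity, and we do not retain the logarithmic depth of the circuits in~\cite{Sp}. The hidden constants are very large.

\subsection{Remarks on techniques}
The error of RATQ is governed by a sum $\sum_s M_s^2\,p(M_{s-1})$, where $M_s$ is a dynamic range and $p$ is a tail probability. Each range is paid for by the tail at the preceding one, so an exponential tail permits tetration growth. RATQ also flattens its input by a rotation, and lets a whole subvector share one range index. We use counterparts of all three ideas.
\begin{enumerate}
\item \emph{A ladder of formats.} After $t$ rounds, the state of a decoder has density $2^{-\Omega(t)}$. In rounds $T_{s-1}<t\le T_s$ we store it in fixed-length tables, one for each block of about $T_s^8$ positions. A round then costs $O(nT_s^{-5/2})$ gates. The tail at time $T_{s-1}$ allows $T_s\approx2^{\sqrt{T_{s-1}}}$.
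\item \emph{Flattening.} An adversary can fill entire blocks. We therefore give each position two possible blocks, joined by an edge of an expander, and balance the load by peeling as in~\cite{Pi}.
\item \emph{Shared side information.} Making this choice separately for every position would cost $\Omega(n)$ per round. Large groups of positions share a single choice.
\end{enumerate}
To compute on the tables without unpacking them, we need the expanders used for storage to commute with each other and with those defining the code. Ramanujan cubical complexes~\cite{JL} have this property.

For list decoding, neighbouring local lists are matched with each other, as in~\cite{GI03,DHKNT}. The matchings form an approximate covering space, a viewpoint taken from~\cite{DM,DD,BM}. In place of spectral partitioning, we repair this space to an exact cover and read off its sheets along a fixed spanning tree. The analysis of the repair follows the local minimality method of~\cite{KKL,EK}; see~\cite{DLV} for cubical complexes. Our repairs depend only on the locations of the defects. This lets the circuit fetch in advance all the data that it will need.

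\subsection{Organization}
Section~\ref{s:setup} fixes the model and the index set. Sections~\ref{s:unique} and~\ref{s:list} contain the results on unique decoding and list decoding. Three longer proofs are in Section~\ref{s:proofs}, and two further applications are in Section~\ref{s:appl}. The appendix proves two auxiliary lemmas.

\section{The setup and preliminaries}\label{s:setup}
\subsection{Problem setup}
Circuits are deterministic and acyclic, with Boolean gates of fan-in two. Their size is the number of gates. Logarithms are to base $2$, and $\wt(f)$ is the number of nonzero entries of $f$.

A code is an injective map $\mathcal C:\{0,1\}^k\to\mathcal A^m$, and its rate is $k/(m\log|\mathcal A|)$.
\begin{defn}[List recovery]
A circuit \emph{$(\tau,\ell,L)$-list recovers} $\mathcal C$ if, given sets $S_1,\dots,S_m\subseteq\mathcal A$ of size at most $\ell$, it outputs $L$ messages that include every $z$ with $\mathcal C(z)_v\notin S_v$ for at most $\tau m$ positions $v$. List decoding is the case $\ell=1$, and unique decoding is the case $\ell=L=1$.
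\end{defn}
Our statements hold for all sufficiently large lengths, with all other parameters fixed. The constants in size bounds may depend on these parameters. All codes are $\F_2$-linear, and all circuits can be constructed in deterministic polynomial time.

\subsection{A benchmark from prior results}
A decoder must read more symbols than the adversary may corrupt, so linear size is necessary. The upper bound to be improved is the following.
\begin{thm}[\cite{Sp}]
There are explicit binary codes of constant rate and length $n$, with encoders of size $O(n)$, that are uniquely decoded from a constant fraction of errors by circuits of size $O(n\log n)$.
\end{thm}
We also use a standard sampler. It is obtained by powering an explicit constant-degree expander on $m$ vertices~\cite{Al} and applying Chebyshev's inequality.
\begin{lem}\label{l:sampler}
For $0<\nu<1/2$ there is $d$ with $1/\nu\le d\le\nu^{-O(1)}$ such that, for all large $m$, there is an explicit $d$-regular bipartite multigraph on $m+m$ vertices with the following property. For every set of right vertices, of density $\tau$ say, and every $\eta>0$, all but $(\nu/\eta)^2m$ left vertices send a fraction in $[\tau-\eta,\tau+\eta]$ of their edges to that set.
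\end{lem}

\subsection{An index set with commuting expanders}
Let $I$ be a finite set of \emph{directions}, and let $q_i$, $i\in I$, be distinct primes. Write $\Omega_i$ for the projective line over $\F_{q_i}$ and $D_i=q_i+1$ for its size. Let $p\equiv1\pmod{12}$ be a further prime, and set
\[
X=W\times\prod_{i\in I}\Omega_i,\qquad |W|=\frac{p-1}{12},\qquad n=|X|.
\]
For $J\subseteq I$, a \emph{$J$-box} is a subset of $X$ obtained by letting the coordinates in $J$ vary and fixing the rest. An \emph{$i$-line} is an $\{i\}$-box. We give $X$ the uniform probability measure. Let $\E$ denote averaging over $X$ and $\E_i$ averaging over each $i$-line. For an involution $w$ of $X$, we write $wf=f\circ w$.

\begin{lem}\label{l:index}
There are involutions $w_i$ of $X$, $i\in I$, with the following properties.
\begin{enumerate}
\item[(W1)] They commute with each other.
\item[(W2)] If $w_j(\xi,x)=(\xi',x')$, then $\xi'$ and $x'_j$ depend only on $(\xi,x_j)$. For each $i\ne j$, we have $x_i'=Mx_i$ for some $M\in\mathrm{PGL}_2(\F_{q_i})$ that depends only on $(i,j,\xi,x_j)$.
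\item[(W3)] The operator $\E_iw_i\E_i-\E$ has norm at most $2/\sqrt{D_i}$ on $L^2(X)$.
\end{enumerate}
\end{lem}
\noindent This restates known facts about supersingular isogeny graphs; see Appendix~\ref{a:index}.

By (W2), $w_j$ permutes the $J$-boxes whenever $j\notin J$. By (W3), if $S$ and $S'$ are unions of $i$-lines with densities $\sigma$ and $\sigma'$, then
\begin{equation}\label{e:mix}
\frac{|S\cap w_iS'|}{n}\le\sigma\sigma'+\frac2{\sqrt{D_i}}\sqrt{\sigma\sigma'}.
\end{equation}

\paragraph{Choice of parameters.}
Fix an integer $\Delta\ge2$, and let $N$ be a large target length. There are three \emph{core} directions $1,2,3$, with primes in $(\Delta,8\Delta)$. A \emph{core box} is a $\{1,2,3\}$-box. Put $\lambda=2/\sqrt\Delta$.

Start from $\lceil(\log N)^2\rceil$ and iterate $T\mapsto\lceil(\log T)^2\rceil$ for as long as the result is at least $\max\{2^{20},8\Delta\}$. List the numbers obtained as $T_0<\dots<T_h$. Then $T_0$ is bounded in terms of $\Delta$, and
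\begin{equation}\label{e:ladder}
T_{s-1}^2\le T_s\le2^{\sqrt{T_{s-1}}},\qquad T_h=\lceil(\log N)^2\rceil.
\end{equation}
For each $1\le s\le h$ we add three \emph{auxiliary} directions $a_s,b_s,c_s$, said to have \emph{scale} $s$, with primes in $(T_s^8,8T_s^8)$. All these primes exist by Bertrand's postulate, and $\prod_iD_i=(\log N)^{O(1)}$. By the prime number theorem for arithmetic progressions, we can choose $p>\max_iq_i$ such that $N\le n\le2N$.

\subsection{Graded programs}
An \emph{array} is a function $X\to\F_2^b$. A \emph{local operation} is either $f\mapsto w_if$ for a core direction $i$, or a \emph{box operation} $\phi(f_1,\dots,f_r)$. A box operation computes the contents of each core box from the contents of the same box in $f_1,\dots,f_r$. It uses the same function for all boxes, and maps all-zero contents to zero.

\begin{defn}[Graded program]
Fix constants $C$ and $\theta<1$. A \emph{graded program} is a straight-line program of local operations with $b,r\le C$, together with a set of admissible inputs. Each of its arrays has an integer \emph{level} in $[0,C\log n]$, subject to the following conditions.
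\begin{enumerate}
\item Inputs and outputs have level $0$, and each level has at most $C$ arrays.
\item The level of an argument differs from that of the result by at most $1$.
\item On admissible inputs, every array of level $t$ has weight at most $C\theta^tn$.
\end{enumerate}
\end{defn}
\noindent A program may use the zero array, and it may go up and down the levels several times.

\section{Main results for unique decoding}\label{s:unique}
\subsection{TILT: Our storage for sparse arrays}
For an auxiliary direction $j$, put $\kappa_j=\lceil8\sqrt{D_j}\rceil$. A set is \emph{$j$-thin} if it has at most $\kappa_j$ points on each $j$-line. An array is $j$-thin if its support is.

\paragraph{Tables.} A \emph{$j$-table} of a $j$-thin array has $\kappa_j$ slots for each $j$-line. Every nonzero entry on the line occupies one slot, which holds its position in $\Omega_j$ and its value. The other slots are marked empty.

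\paragraph{Formats.} An array $f$ is given in \emph{format $j$} by $j$-tables of arrays $f'$ and $f''$ such that
\[
f=f'+w_jf'',
\]
where the two summands have disjoint supports.

\paragraph{The ladder.} An array of level $t\in(T_{s-1},T_s]$ has scale $s$, and TILT stores it in format $a_s$. A bounded number of initial levels are exempt and are stored in full.

\begin{thm}[Performance of TILT]\label{t:tilt}
For every graded program, there is a circuit of size $O(n)$ that computes its outputs on all admissible inputs. The constant depends only on $\Delta$, $C$, and $\theta$.
\end{thm}
\noindent We prove this in Section~\ref{s:ptilt}.

\subsection{Decoding from an exact syndrome}
\begin{thm}\label{t:syn}
For every $\gamma\in(0,1)$ there is $\alpha>0$ such that, for all large $N$, there is a linear map $H:\F_2^N\to\F_2^{\lfloor\gamma N\rfloor}$ with the following property. Circuits of size $O(N)$ compute $H$, and recover $e$ from $He$ whenever $\wt(e)\le\alpha N$.
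\end{thm}
\begin{proof}
By the Gilbert--Varshamov bound, there is $\delta=\delta(\gamma)>0$ such that, for large $\Delta$, some binary linear code of length $D_1$ has distance at least $\delta D_1$ and at most $\gamma D_1/4$ parity checks. Take $\Delta$ so large that also $\lambda\le\delta/8$. Pad $e$ with zeros to an array on $X$. Let $He$ consist of the syndromes of $e$ and of $w_1e$ on all $1$-lines, padded with zeros. There are at most $\gamma n/2\le\gamma N$ syndrome bits, and they take $O(N)$ gates to compute. Put $\alpha=\delta^2/8$.

We write Z\'emor's decoder~\cite{Ze} as a graded program. Let $\Lambda$ be the box operation that replaces the word on each $1$-line by a fixed word of least weight with the same syndrome. Define
\[
e_0=e,\qquad f_t=\Lambda e_t,\qquad e_{t+1}=w_1(e_t+f_t).
\]
Let $S_t$ be the union of the $1$-lines on which $e_t+f_t\ne0$, and let $\sigma_t$ be its density. On such a line, $e_t+f_t$ is a nonzero codeword, so $e_t$ has weight at least $\delta D_1/2$ there. Hence $\sigma_0\le\delta/4$. Since $e_{t+1}$ is supported in $w_1S_t$, \eqref{e:mix} gives
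\[
\frac\delta2\sigma_{t+1}\le\sigma_t\sigma_{t+1}+\lambda\sqrt{\sigma_t\sigma_{t+1}}.
\]
By induction, $\sigma_{t+1}\le(4\lambda/\delta)^2\sigma_t\le\sigma_t/4$. It follows that $\wt(f_t)\le\wt(e_t)\le4^{-t}n$, and that $e_t=0$ for $t\ge\log n$.

The arrays $f_0$ and $f_1=\Lambda(w_1e+w_1f_0)$ are computed from $He$ with $O(n)$ gates. For $t\ge1$ we have $e_{t+1}=(e_{t-1}+f_{t-1})+w_1f_t$, and the first summand has zero syndrome on every $1$-line. Therefore
\[
f_{t+1}=\Lambda w_1f_t\quad(t\ge1),\qquad e_t=f_t+w_1e_{t+1}\quad(t\ge0).
\]
Run the first recursion forwards and the second backwards, giving the arrays with index $t$ the level $\max\{t-1,0\}$. This is a graded program with inputs $f_0,f_1$ and output $e$, so Theorem~\ref{t:tilt} applies.
\end{proof}

\subsection{Binary codes of high rate}
To protect the syndrome, we use Spielman's recursion with the following version of his error-reduction codes. It is proved in Appendix~\ref{a:red}.
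\begin{lem}\label{l:red}
For every $K\ge1$ there is $\alpha'>0$ such that, for all large $N$, there is a linear map $G:\F_2^N\to\F_2^{4N}$ with the following property. Circuits of size $O(N)$ compute $G$ and, given $(y,Gy)$ with $t\le\alpha'N$ errors, return $y$ with at most $t/K$ errors.
\end{lem}

\begin{thm}\label{t:unique}
For every $\gamma\in(0,1/10]$ there is $\rho>0$ such that, for every $k$, there is a binary code with $k$ message bits and length at most $(1+10\gamma)k$ that is encoded, and uniquely decoded from $\rho k$ errors, by circuits of size $O(k)$.
\end{thm}
\begin{proof}
Take $K=2/\gamma$, a large constant $k_0$, and $\rho=\min\{\alpha,\alpha'\gamma/2,1/k_0\}$. For $k<k_0$, let $\mathcal C_k$ be the identity; here $\rho k<1$. For $k\ge k_0$, put $k'=\lfloor\gamma k\rfloor\ge\gamma k/2$ and
\[
\mathcal C_k(z)=(z,y,Gy),\qquad y=\mathcal C_{k'}(Hz).
\]
By induction, $y$ has length between $k'$ and $2k'$, which gives the bound on the length.

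Suppose that there are at most $\rho k\le\alpha'k'$ errors. Lemma~\ref{l:red} leaves at most $\rho k'$ errors in $y$, so the decoder for $\mathcal C_{k'}$ returns $Hz$. From $Hz$ and the received word $z+e$ we compute $He$, and Theorem~\ref{t:syn} returns $e$. The sizes of both circuits satisfy $S(k)\le S(k')+O(k)$, and so are $O(k)$.
\end{proof}

\section{Main results for list decoding}\label{s:list}
\subsection{Matchings on a cubical complex}
We regard the points of $X$ as three-dimensional \emph{cubes}. A \emph{type} is a word $\omega\in\{0,1,*\}^3$, which names a face of the standard cube. Put
\[
J(\omega)=\{i:\omega_i\ne *\},\qquad w_\omega=\prod_{i:\,\omega_i=1}w_i.
\]
The \emph{faces of type $\omega$} are the images of the $J(\omega)$-boxes under $w_\omega$. Thus a face is identified with the set of cubes that have it, and faces of different types are regarded as distinct. Faces with zero, one, and two stars are \emph{vertices}, \emph{edges}, and \emph{squares}.

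By (W1) and (W2), including factors $w_j$ with $\omega_j=*$ in $w_\omega$ does not change the faces of type $\omega$. Consequently, two cubes that share a face share all its subfaces. Also, the cubes at a vertex $v$ are indexed by triples $(x_1,x_2,x_3)\in\Omega_1\times\Omega_2\times\Omega_3$. In these coordinates, the edges at $v$ are the single elements $x_i$, and the squares at $v$ are the pairs $\{x_i,x_j\}$ with $i\ne j$.

Let $V$ be the vertex set and $m=|V|=8n/(D_1D_2D_3)$. The edges form a multigraph on $V$ of degree at most $24\Delta$. It is connected when $\lambda<1$. Indeed, the cubes of a component form a set $S$ such that both $S$ and $w_1S$ are unions of $1$-lines, so $S=X$ by (W3).

\begin{defn}[Connection]
A \emph{connection} $g$ assigns a permutation of $[\ell]$ to each oriented edge, and the inverse permutation to the reversed edge. A square is \emph{flat} if the product around it is the identity, and $g$ is flat if all squares are. A labelling $\pi:V\to[\ell]$ \emph{violates} an edge $e$ from $u$ to $v$ if $g_e(\pi(u))\ne\pi(v)$. A \emph{section} is a labelling that violates no edge.
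\end{defn}

In this section, $\Delta$ is a sufficiently large absolute constant. The constants $\beta_0>0$ and $C_1$ below are absolute too; in particular, they do not depend on $\ell$.

\begin{thm}[Repairing a connection]\label{t:flat}
For every $\ell$ there is a circuit of size $O(m)$ which, given a connection with $u\le\beta_0m$ non-flat squares, outputs a flat connection that differs from it on at most $C_1u$ edges.
\end{thm}
\begin{lem}\label{l:section}
If a labelling violates $u\le\beta_0m$ edges of a flat connection, then it differs from some section on at most $u$ vertices.
\end{lem}
\noindent The proofs are in Sections~\ref{s:pflat} and~\ref{s:psection}.

\subsection{List recovery in the low-noise regime}
\begin{thm}\label{t:low}
For every $\ell$ there are $\alpha=2^{-O(\ell)}$ and codes of rate $2^{-O(\ell)}$, over an alphabet depending only on $\ell$, that are encoded and $(\alpha,\ell,\ell)$-list recovered by circuits of size $O(k)$.
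\end{thm}
\begin{proof}
Let $\beta>0$ be a small absolute constant, and put $R=3\lceil\ell/\beta\rceil$. Write $B_r(v)$ for the ball of radius $r$ about $v$ in the graph on $V$. Then $|B_R(v)|\le Q:=(24\Delta+1)^R$. Put $\alpha=\beta/Q$.

\paragraph{The encoder.} Choose $N$ such that $2k\le m=O(k)$. Encode the message by Theorem~\ref{t:unique} with $\gamma=1/10$, and pad the result with zeros to $y\in\F_2^V$. The symbol at $v$ is the pattern $y|_{B_R(v)}$, padded to $Q$ bits. The rate and the size of the encoder are as claimed.

\paragraph{Finding a stable radius.} Let $P_R(v)$ be the input set at $v$, viewed as a set of patterns on $B_R(v)$. For $r=R,\dots,1$, compute
\[
P_{r-1}(v)=\bigcap_{u\in B_1(v)}\big\{\psi|_{B_{r-1}(v)}:\psi\in P_r(u)\big\}.
\]
Then $|P_{r-1}(v)|\le|P_r(u)|$ for all $u\in B_1(v)$, including $u=v$. Call $v$ \emph{stable at $r$} if $|P_r(v)|=|P_{r-3}(v)|$. Each vertex is unstable for at most $\ell$ values of $r\in\{3,6,\dots,R\}$. Some such $r$ therefore has at most $\beta m$ unstable vertices. The circuit finds one by counting, and we fix it from now on.

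\paragraph{Matching the lists.} Let $u$ and $v$ be adjacent and stable. We have $|P_r(v)|=|P_{r-1}(v)|\le|P_r(u)|$, and equality follows by symmetry. Hence restriction to $B_{r-1}(v)$ maps each of $P_r(u)$ and $P_r(v)$ bijectively onto $P_{r-1}(v)$. This defines a bijection $P_r(u)\to P_r(v)$ that preserves the values on $B_{r-1}(v)$.

Consider a closed walk of length $2$ or $4$ from $u$ through stable vertices. Every vertex $v$ on it has $B_{r-1}(v)\supseteq B_{r-3}(u)$. The composition of the bijections along the walk therefore preserves the values on $B_{r-3}(u)$. Since $u$ is stable, these values determine an element of $P_r(u)$. Thus the composition is the identity.

Number the elements of each $P_r(v)$ consecutively from $1$, and extend the bijections to $[\ell]$ by fixing the unused numbers. On edges with an unstable endpoint, use the identity. We obtain a connection $g$ in which every non-flat square has an unstable vertex. So there are $O(\beta m)$ non-flat squares. This and the later constants in $O(\beta m)$ are absolute.

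\paragraph{Producing the candidates.} Apply Theorem~\ref{t:flat} to get a flat connection $g^*$. Fix a rooted spanning tree of the graph. For each of the $\ell$ labels of the root, propagate the label down the tree using $g^*$. At each vertex $v$, take the bit at $v$ of the pattern with the resulting number, or $0$ if the number is unused. Decode this word by Theorem~\ref{t:unique}, and output the result. Each of these steps takes $O(m)$ gates.

\paragraph{Correctness.} Suppose that $y|_{B_R(v)}\notin P_R(v)$ for at most $\alpha m$ vertices. Call a vertex \emph{clean} if it is at distance more than $R$ from all of them. All but $\beta m$ vertices are clean. By the recursion defining $P_r$, a clean vertex $v$ has $y|_{B_r(v)}\in P_r(v)$. Let $\pi(v)$ be the number of this pattern, and define $\pi$ arbitrarily elsewhere.

The labelling $\pi$ satisfies $g$ on every edge whose endpoints are clean and stable. It therefore violates $O(\beta m)$ edges of $g^*$. By Lemma~\ref{l:section}, it differs from a section of $g^*$ on $O(\beta m)$ vertices. A section is determined by its value at the root, so it is among the $\ell$ labellings computed. The corresponding word differs from $y$ in $O(\beta m)$ places. For small $\beta$ this is at most $\rho k$, and the message is recovered.
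\end{proof}

\subsection{List recovery in the high-noise regime}
\begin{thm}\label{t:main}
For every $\varepsilon\in(0,1)$ and $\ell_0\ge1$ there are codes of rate $2^{-O(\ell_0/\varepsilon)}$, over an alphabet of constant size, that are encoded and $(1-\varepsilon,\ell_0,\lfloor2\ell_0/\varepsilon\rfloor)$-list recovered by circuits of size $O(k)$.

In particular, for $\ell_0=1$, a circuit of linear size list decodes from a $1-\varepsilon$ fraction of errors with at most $2/\varepsilon$ candidates.
\end{thm}
\begin{proof}
We apply the construction of~\cite{ABNNR}, as in~\cite{GI03}. Take the code of Theorem~\ref{t:low} with $\ell=\lfloor2\ell_0/\varepsilon\rfloor$. Place its symbols on the left side of the graph of Lemma~\ref{l:sampler}, with $\nu=\varepsilon\sqrt\alpha/2$. The new symbol at a right vertex is the tuple of its $d$ neighbouring symbols. This divides the rate by $d=2^{O(\ell)}$.

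Given the input sets, each edge suggests at most $\ell_0$ values to its left endpoint. A left vertex keeps the values suggested by at least $\varepsilon d/2$ edges, and there are at most $\ell$ of these. Suppose that a codeword lies in the input sets at an $\varepsilon$ fraction or more of the right vertices. Then all but $(2\nu/\varepsilon)^2m=\alpha m$ left vertices keep its symbol, and Theorem~\ref{t:low} completes the decoding.
\end{proof}

\section{Main proofs}\label{s:proofs}
\subsection{Proof of Theorem~\ref{t:tilt}}\label{s:ptilt}
An \emph{$s$-cell} is a $\{1,2,3,c_s\}$-box. A union of boxes of one kind is represented by its \emph{flags}, one bit for each box. Applying $w_j$, for $j$ not among the directions of the boxes, only permutes the wires carrying the flags.

\paragraph{Step 1: Flattening a sparse set.}
\begin{lem}\label{l:split}
Let $j\in\{a_s,b_s\}$, and let $A$ be a union of $s$-cells with $|A|\le n/D_j$. From the flags of $A$, a circuit of size $O(nT_s^{-7})$ computes a partition $A=A^0\sqcup A^1$ into unions of $s$-cells such that $A^0$ and $w_jA^1$ are $j$-thin.
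\end{lem}
\begin{proof}
For $s\le u\le h$, put $J_u=\{1,2,3,c_s,\dots,c_u\}$. We prove the statement for unions of $J_u$-boxes, with size $O(n\sum_{v\ge u}T_v^{-7})$, by downward induction on $u$.

Let $Y$ be the set of unassigned points, initially $A$. One round proceeds as follows. Let $S$ be the union of the $j$-lines with more than $\kappa_j$ points of $Y$, and define $S'$ in the same way from $w_jY$. Assign $Y\setminus S$ to $A^0$ and $(Y\cap S)\setminus w_jS'$ to $A^1$.

If $Y$ has density $\sigma\le1/D_j$, then $S$ and $S'$ have density at most $\sigma\sqrt{D_j}/8$. The points left over lie in $S\cap w_jS'$. By~\eqref{e:mix}, their density is at most
\[
\frac{\sigma^2D_j}{64}+\frac\sigma4\le\frac\sigma2.
\]
All these sets are unions of $J_u$-boxes. To find $S$ or $S'$, we count the $D_j$ flags in each $(J_u\cup\{j\})$-box. Counting takes a linear number of gates, so a round costs $O(nT_u^{-8})$.

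Run $T_u$ rounds. If $u=h$, nothing remains, since $2^{T_h}>n$. Otherwise, enlarge $Y$ to the union $Y^+$ of the $J_{u+1}$-boxes that meet it. By~\eqref{e:ladder},
\[
|Y^+|\le8T_{u+1}^8\,2^{-T_u}|A|\le n/D_j.
\]
Split $Y^+$ by the induction hypothesis, and use that split for the points of $Y$.

A $j$-line that contributes to $A^0$ in some round contributes at most $\kappa_j$ points, and has no unassigned points afterwards. It thus receives nothing from later rounds or from the recursion. Every other $j$-line receives at most $\kappa_j$ points from the recursion. So $A^0$ is $j$-thin. The same argument applied to $w_jY$ shows that $w_jA^1$ is $j$-thin.
\end{proof}

\paragraph{Step 2: Operations on tables.}
\begin{lem}\label{l:tables}
Let $i\ne j$ belong to $\{a_s,b_s,a_{s+1},b_{s+1}\}$, and let $u\in\{s,s+1\}$. (For $s=h$, omit the scale $s+1$.) Each of the following tasks takes $O(nT_s^{-5/2})$ gates.
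\begin{enumerate}
\item[(a)] From a $j$-table of $f$, compute a $j$-table of $w_lf$, for any direction $l\ne j$.
\item[(b)] From an $i$-table of a $j$-thin array, compute a $j$-table of it.
\item[(c)] From two $j$-tables of arrays with a $j$-thin sum, compute a $j$-table of the sum.
\item[(d)] From an $i$-table of $f$, flag the $u$-cells that meet its support. Given also the flags of a union $A$ of $u$-cells, compute an $i$-table of $f\one_A$.
\item[(e)] Apply a box operation to $j$-tables of arrays supported in a common $j$-thin union of core boxes. Here the function used on a core box may depend on $(\xi,x_j)$.
\end{enumerate}
\end{lem}
\begin{proof}
A table has $O(nT_s^{-4})$ slots in total, and there are $O(nT_s^{-8})$ cells. We work inside boxes with at most two auxiliary directions. By~\eqref{e:ladder}, an address within such a box has $O(\sqrt{T_s})$ bits. It suffices to spend $O(T_s^{3/2})$ gates per slot or cell.

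For (a), property (W2) says that $w_l$ takes each $j$-line to a known $j$-line by a known fractional linear map. Wire the slots to their new line and apply this map to their positions. Schoolbook arithmetic, with inversion by exponentiation, takes $O(\log^3q_j)=O(T_s^{3/2})$ gates per slot.

For the other tasks, a \emph{record} is a slot or a flag together with its address in the box being processed. Batcher's network~\cite{Ba} sorts the records of a box with $O(T_s^{3/2})$ gates per record. Within the same budget, a pass through the sorted sequence can number the records in each run of equal keys, combine their values, or copy a value along the run. To write records into a table, we add $\kappa_j$ empty records for each target line and sort by line, with nonempty records first. We then mark all but the first $\kappa_j$ records of each run, and sort the marked records to the end.

This gives (b) inside each $\{i,j\}$-box, and (c) inside each $j$-line. For (d), work inside each $\{1,2,3,c_u,i\}$-box, whose cells are indexed by $x_i$. Add one record per cell and sort by $x_i$. The added record either detects whether its run contains an entry, or supplies the flag that decides whether the entries are kept. Sort again to return the flags or the entries to their places.

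For (e), work inside each $\{1,2,3,c_u,j\}$-box, on which $\xi$ is constant. For each $x_j$, hard-wire one record that names the function to be used. This is one record per cell, and the name has $O(1)$ bits. Sort by $(x_j,x_{c_u})$, with the name first in each run of equal $x_j$, and copy the names along these runs. The entries of a core box are now consecutive. Gather them into one record, apply the function, and expand the result into $O(1)$ records. Boxes without entries remain zero. The result is $j$-thin, so it can be written into a table.
\end{proof}

\paragraph{Step 3: Changing the format.}
\begin{lem}\label{l:transfer}
Let $i,j,u$ be as in Lemma~\ref{l:tables}. Let $f$ be given in format $i$ and supported in $A^0\sqcup A^1$, where $A^0,A^1$ are given unions of $u$-cells and $A^0,w_jA^1$ are $j$-thin. Then $j$-tables of $f\one_{A^0}$ and $w_j(f\one_{A^1})$ can be computed with $O(nT_s^{-5/2})$ gates. Together they give $f$ in format $j$.
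\end{lem}
\begin{proof}
Write $f=f'+w_if''$. By (W1),
\begin{align*}
f\one_{A^0}&=\big[f'\one_{A^0}\big]+w_i\big[f''\one_{w_iA^0}\big],\\
w_j(f\one_{A^1})&=\big[w_j(f'\one_{A^1})\big]+w_i\big[w_j(f''\one_{w_iA^1})\big].
\end{align*}
Parts (d) and (a) of Lemma~\ref{l:tables} give $i$-tables of the four bracketed arrays. They are supported in $A^0$, $w_iA^0$, $w_jA^1$, and $w_iw_jA^1$, respectively. These sets are $j$-thin, because $w_i$ permutes the $j$-lines. Convert the four arrays to $j$-tables by (b), apply $w_i$ where needed by (a), and add by (c).
\end{proof}

\paragraph{Step 4: Summing over the ladder.}
Consider an operation whose result has scale $s$. Its arguments have level at least $T_{s-1}$. Let $A$ be the union of the $s$-cells that meet their supports. For $j\in\{a_s,b_s\}$, \eqref{e:ladder} gives
\begin{equation}\label{e:tail}
\frac{D_j|A|}n=O\big(T_s^{16}\theta^{T_{s-1}}\big)=O\big(2^{16\sqrt{T_{s-1}}}\theta^{T_{s-1}}\big).
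\end{equation}
This is at most $1$ once $T_{s-1}$ exceeds a constant. Let $s_0\ge1$ be the first scale at which $T_{s_0-1}$ exceeds that constant. By~\eqref{e:ladder}, $T_{s_0}$ is bounded. We store arrays of level at most $T_{s_0-1}$ in full, and all others in the format of their scale. Every level is covered, since $C\log n\le T_h$ for large $n$.

Suppose first that the operation involves no array stored in full. Compute $A$ by Lemma~\ref{l:tables}(d), and split it for the direction $j=b_s$ by Lemma~\ref{l:split}. Convert all arguments to format $j$ by Lemma~\ref{l:transfer}, using this common split. For a box operation $\phi$ with argument tuple $f=f'+w_jf''$, the two summands occupy disjoint sets of core boxes. Hence
\[
\phi(f)=\phi(f')+w_j\big((w_j\phi w_j)(f'')\big).
\]
By (W2), $w_j\phi w_j$ acts on each core box by a function that depends only on $(\xi,x_j)$. Lemma~\ref{l:tables}(e) therefore gives the result in format $b_s$. The result is supported in $A$, so a second split and conversion put it in format $a_s$.

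For an operation $w_l$ with $l$ a core direction, convert the argument to format $a_s$ in the same way. Then apply $w_l$ to both tables, which is valid by (W1).

If $s$ is the least scale among the arrays of an operation, then all of them have scale $s$ or $s+1$, and the operation costs $O(nT_s^{-5/2})$. There are $O(T_s)$ such operations. Their total cost over all scales is
\[
O\Big(n\sum_sT_s^{-3/2}\Big)=O(n).
\]

There remain $O(1)$ operations that involve an array stored in full. Their other arrays are also stored in full or have scale $s_0$, where lines have bounded length. Each can be done with $O(n)$ gates: unpack the arguments, apply the operation, and, if necessary, pack the result using Lemma~\ref{l:split}. \qed

\subsection{Proof of Theorem~\ref{t:flat}}\label{s:pflat}
Let $\E_\omega$ denote averaging over each face of type $\omega$. Then $\E_\omega=\prod_{i\in J(\omega)}\E_{i,\omega_i}$, where $\E_{i,0}=\E_i$ and $\E_{i,1}=w_i\E_iw_i$. Factors with different $i$ commute.

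Call two types \emph{opposite} if one has $0$ and the other has $1$ in some coordinate. If $\omega$ and $\omega'$ are not opposite, then $\E_\omega\E_{\omega'}$ is the averaging operator of their largest common subface. If they are opposite, then (W3) gives $\|\E_\omega\E_{\omega'}-\E\|\le\lambda$. In the latter case, every $f:X\to\{0,1\}$ that is constant on faces of type $\omega'$ and has $\E f\le\mu\le\lambda^2$ satisfies
\begin{equation}\label{e:opp}
\|\E_\omega f\|_2\le\sqrt{\mu^2+\lambda^2\mu}\le\lambda\sqrt{2\mu}.
\end{equation}

\paragraph{Step 1: Moves.}
We maintain a connection $g$ and a set $F$ of \emph{suspect} squares that contains all the non-flat squares. Initially, $F$ consists of exactly these.

The \emph{link} of a vertex $v$ is the complete tripartite graph whose nodes are the edges at $v$ and whose arcs are the squares at $v$. A \emph{move} at $v$ is specified by a rooted spanning forest of the link, in which isolated nodes count as roots. It has three parts.
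\begin{enumerate}
\item Proceeding away from the roots, redefine $g$ on each non-root node so that the square joining it to its parent is flat.
\item Add to $F$ all squares that contain a non-root node. Then delete from $F$ the squares of the forest.
\item For as long as possible, delete from $F$ a square at $v$ that is the only suspect square of some cube.
\end{enumerate}
If five squares of a cube are flat, then so is the sixth. Hence $F$ still contains all the non-flat squares after a move. The new $F$ depends on the old $F$ and on the forest, but not on $g$. Call $v$ \emph{reducible} if some move at $v$ decreases $|F|$.

\paragraph{Step 2: Many vertices are reducible.}
For a face $\varphi$, choose a uniformly random cube that has this face. Let $\near(\varphi)$ be the expected number of its suspect squares that contain $\varphi$. Let $\far(\varphi)$ be the expected number of its other suspect squares.

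\begin{lem}\label{l:local}
If a vertex, edge, or square $\varphi$ contains a vertex $v$ that is not reducible, then $\near(\varphi)\le448\far(\varphi)$.
\end{lem}
\begin{proof}
Call a cube with the face $\varphi$ \emph{good} if all its suspect squares contain $\varphi$. The fraction of these cubes that are not good is at most $\far(\varphi)$. We use the coordinates at $v$, and choose $(y_1,y_2,y_3)$ uniformly at random.

Suppose that $\varphi$ is a square. If it is suspect and some cube is good, then the forest without arcs deletes it and adds nothing. As $v$ is not reducible, $\near(\varphi)\le\far(\varphi)$.

Suppose that $\varphi$ is an edge, say $z\in\Omega_3$. Use the forest whose only arc makes $z$ a child of $y_1$. Only squares containing $z$ can be added to $F$. The square $\{x_2,z\}$ is cleared if $(y_1,x_2,z)$ is good. The square $\{x_1,z\}$ is cleared if $(y_1,y_2,z)$ and $(x_1,y_2,z)$ are good. So the expected number of suspect squares containing $z$ after the move is at most $(D_2+2D_1)\far(\varphi)$. Before the move, there are at least $\Delta\near(\varphi)$ of them. Thus $\near(\varphi)\le24\far(\varphi)$.

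Finally, suppose that $\varphi=v$. Use the tree with root $y_1$ in which all of $\Omega_2\cup\Omega_3$ are children of $y_1$, and the rest of $\Omega_1$ are children of $y_2$. Then
\begin{itemize}
\item $\{x_2,x_3\}$ is cleared if $(y_1,x_2,x_3)$ is good;
\item $\{x_1,x_3\}$ is cleared if $\{y_2,x_3\}$ is cleared and $(x_1,y_2,x_3)$ is good;
\item $\{x_1,x_2\}$ is cleared if $\{x_1,y_3\}$ and $\{x_2,y_3\}$ are cleared and $(x_1,x_2,y_3)$ is good.
\end{itemize}
These conditions involve $1$, $2$, and $4$ cubes, respectively. Each of these cubes is uniformly distributed when $x$ and $y$ are independent and uniform. So the expected number of suspect squares at $v$ after the move is at most $7(8\Delta)^2\far(v)$. Before the move, there are at least $\Delta^2\near(v)$.
\end{proof}

\begin{lem}\label{l:many}
For a large absolute constant $\Delta$ and a small $\beta_0$, every $F$ with $|F|\le\beta_0m$ has $\Omega(|F|)$ reducible vertices.
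\end{lem}
\begin{proof}
For a square type $\tau$, let $f_\tau$ indicate the cubes whose square of type $\tau$ is suspect. Put $\mu=\sum_\tau\E f_\tau$. Then $\Delta|F|/n\le\mu\le8\Delta|F|/n$, and we take $\beta_0$ so small that $\mu\le\lambda^2$. Let $\zeta$ be the density of the cubes that have a reducible vertex.

Let $\near_\omega$ and $\far_\omega$ be the functions on $X$ that evaluate $\near$ and $\far$ at the face of type $\omega$. The function $\far_\omega$ is the sum of $\E_\omega f_\tau$ over the square types $\tau$ that do not contain $\omega$. At most three such $\tau$ are opposite to $\omega$, and~\eqref{e:opp} applies to them. Each of the others meets $\omega$ in a type $\omega'$ obtained by replacing one star of $\omega$ by a bit. In that case $\E_\omega f_\tau=\E_{\omega'}f_\tau\le\near_{\omega'}$.

Since $\near_\omega\le3$, Lemma~\ref{l:local} gives
\[
\|\near_\omega\|_2\le448\Big(3\lambda\sqrt{2\mu}+\sum_{\omega'}\|\near_{\omega'}\|_2\Big)+3\sqrt\zeta.
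\]
The sum is empty for vertex types. Apply this inequality to vertices, then edges, and then squares, for which $\near_\tau=f_\tau$. We obtain
\[
\sqrt\mu\le\sum_\tau\|f_\tau\|_2\le C_0\big(\lambda\sqrt\mu+\sqrt\zeta\big),
\]
where $C_0$ does not depend on $\Delta$. If $\lambda\le1/(2C_0)$, then $\zeta\ge\mu/(4C_0^2)$. Each vertex lies in at most $(8\Delta)^3$ cubes, and the lemma follows.
\end{proof}

\paragraph{Step 3: Geometric decay.}
We cycle through the eight vertex types. In one \emph{step}, every reducible vertex of the current type performs a move that decreases $|F|$, chosen by a fixed rule. A move at $v$ reads only faces of cubes at $v$. It changes only edges and squares at $v$, and these belong to no other cubes. Distinct vertices of one type share no cube, so their moves do not interfere.

Suppose that $v$ is reducible at the start of a cycle. During the cycle, either $v$ moves, or a vertex that shares a cube with $v$ moves before its turn. Each vertex shares cubes with $O(1)$ others. By Lemma~\ref{l:many}, a cycle therefore has $\Omega(|F|)$ moves, and each of them decreases $|F|$.

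Write $F_t$ and $g_t$ for the state before step $t$. We conclude that $|F_t|=O(\theta^tn)$ for an absolute $\theta<1$, and that $F_{t_*}=\emptyset$ at a fixed time $t_*=O(\log n)$. So $g_{t_*}$ is flat. There are at most $|F_0|$ moves in all, and they change at most $24\Delta|F_0|$ edges.

\paragraph{Step 4: The graded program.}
We represent $F_t$ by six bits at each cube, and $g_t$ by a nonzero symbol at each cube that encodes its twelve permutations. A step for the vertex type $\omega$ is then a box operation conjugated by $w_\omega$. The arrays $g_t$ are dense, so we never compute them in full. Instead, we make four passes.
\begin{enumerate}
\item For increasing $t$, compute $F_t$ and the set $A_t$ of cubes at the vertices that move in step $t$. This does not use $g_t$, and $|A_t|=O(|F_t|)$.
\item For decreasing $t$, compute $U_t=A_t\cup U_{t+1}$, starting from $U_{t_*}=\emptyset$. Then $|U_t|=O(\theta^tn)$.
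\item For increasing $t$, compute $g_{t+1}\one_{U_t}$ from $g_t\one_{U_t}$ and $F_t$. This is possible because $A_t\subseteq U_t$. Restrict the result to get $g_{t+1}\one_{U_{t+1}}$.
\item For decreasing $t$, compute $g_{t_*}\one_{U_t}$. It equals $g_{t_*}\one_{U_{t+1}}$ on $U_{t+1}$. Elsewhere it equals $g_{t+1}\one_{U_t}$, since no later move changes these cubes.
\end{enumerate}
The output is $g_{t_*}\one_{U_0}$ on $U_0$ and $g_0$ elsewhere. Each pass uses $O(1)$ local operations for each $t$, and their results have weight $O(\theta^tn)$. Giving these arrays level $t$ makes the whole computation a graded program. Theorem~\ref{t:tilt} completes the proof. \qed

\subsection{Proof of Lemma~\ref{l:section}}\label{s:psection}
Change one label at a time for as long as this decreases the number of violated edges. At most $u$ labels change. We show that the final labelling is a section.

For an edge type $\omega$, let $f_\omega$ indicate the cubes whose edge of type $\omega$ is violated. Put $\mu=\sum_\omega\E f_\omega$, which is at most $\lambda^2$ for small $\beta_0$. For a vertex $v$, define $\near(v)$ and $\far(v)$ as before, now counting violated edges instead of suspect squares.

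Each edge at $v$ predicts a label for $v$, by transporting the label of its other endpoint. If a cube at $v$ has no violated edge away from $v$, then its three predictions coincide, because its squares are flat. Give $v$ the label predicted by a random edge in $\Omega_1$. The expected fraction of disagreeing edges is then at most $\far(v)$ in each of $\Omega_2$ and $\Omega_3$, and at most $2\far(v)$ in $\Omega_1$. Since the present label of $v$ is optimal, $\near(v)\le32\far(v)$. The nine edge types that do not contain a vertex type $\sigma$ are opposite to it. So~\eqref{e:opp} gives
\[
\|\near_\sigma\|_2\le288\lambda\sqrt{2\mu}.
\]

A flat square cannot have exactly one violated edge. For an edge type $\omega$, fix a square type that contains it. Then $f_\omega\le f_{\omega_0}+f_{\omega_1}+f_{\omega_2}$, where $\omega_0$ is the parallel side and $\omega_1,\omega_2$ are the adjacent sides. Apply $\E_\omega$ to this inequality. The left side is unchanged. The first term on the right is bounded by~\eqref{e:opp}. Each of the other two is at most $\near_\sigma$ for an endpoint $\sigma$ of $\omega$. Hence $\|f_\omega\|_2\le577\lambda\sqrt{2\mu}$.

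Summing over the twelve edge types gives $\sqrt\mu\le10^4\lambda\sqrt\mu$. For $\lambda<10^{-4}$, this forces $\mu=0$. \qed

\section{Other applications of our decoders}\label{s:appl}
Both applications use standard transformations that add a constant number of gates per symbol.

\subsection{Binary list decoding}
\begin{cor}\label{c:binary}
For every $\varepsilon\in(0,1/2)$ there are binary codes of rate $2^{-O(1/\varepsilon^3)}$ that are encoded, and list decoded from a $1/2-\varepsilon$ fraction of errors with at most $4/\varepsilon^3$ candidates, by circuits of size $O(k)$.
\end{cor}
\begin{proof}
Take the code of Theorem~\ref{t:main} with $\ell_0=\lfloor2/\varepsilon^2\rfloor$. Encode each symbol by a fixed binary linear code of rate $\Omega(\varepsilon^4)$ whose distinct codewords, as $\pm1$ vectors, have correlation at most $\varepsilon^2/2$. Such a code exists by the Gilbert--Varshamov bound.

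If $L$ inner codewords have correlation at least $\varepsilon$ with a received block, then the Cauchy--Schwarz inequality gives $L^2\varepsilon^2\le L+L^2\varepsilon^2/2$. So $L\le\ell_0$. Use these codewords as the input set for the block. A codeword within the decoding radius has average correlation at least $2\varepsilon$ with the received blocks. It therefore belongs to the input sets in at least an $\varepsilon$ fraction of the blocks, and Theorem~\ref{t:main} finds it.
\end{proof}

\subsection{Unique decoding near the Singleton bound}
\begin{cor}\label{c:mds}
For every $R\in(0,1)$ and $\varepsilon\in(0,1-R)$ there are codes of rate at least $R$, over an alphabet of constant size, that are encoded, and uniquely decoded from a $(1-R-\varepsilon)/2$ fraction of errors, by circuits of size $O(k)$.
\end{cor}
\begin{proof}
We follow~\cite{AEL,GI05}. Take the code of Theorem~\ref{t:unique} with $\gamma=\varepsilon/80$, and a graph from Lemma~\ref{l:sampler} with $(4\nu/\varepsilon)^2\le\rho/2$. Then $d\ge4/\varepsilon$. Fix a Reed--Solomon code of length $d$ in characteristic $2$ with rate in $[R+\varepsilon/4,R+\varepsilon/2]$.

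Cut the binary codeword into messages for this code, one for each left vertex, padding the last if necessary. Encode them, send the $d$ symbols along the edges, and let each right vertex hold the tuple that it receives. The rate is at least $R$ for large $k$.

By Lemma~\ref{l:sampler}, all but a $\rho/2$ fraction of the left vertices see an error fraction of at most $(1-R-\varepsilon/2)/2$. These are decoded correctly by circuits of constant size. At most $\rho k$ wrong bits remain, and Theorem~\ref{t:unique} corrects them.
\end{proof}

\appendix
\section{The index set: Proof of Lemma~\ref{l:index}}\label{a:index}
For $p\equiv1\pmod{12}$, there are $(p-1)/12$ isomorphism classes of supersingular elliptic curves over $\overline\F_p$, each with automorphism group $\{\pm1\}$~\cite{Si}. Choose representatives $E_\xi$, $\xi\in W$, and a basis of each $E_\xi[q_i]$. A point of $X$ is then a curve $E=E_\xi$ together with a subgroup $L_i$ of order $q_i$ for every $i\in I$.

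Let $\psi:E\to E_{\xi'}$ be the isogeny with kernel $L_j$, which is unique up to sign. Define $w_j$ by
\[
E\mapsto E_{\xi'},\qquad L_j\mapsto\psi(E[q_j]),\qquad L_i\mapsto\psi(L_i)\quad(i\ne j).
\]
The subgroup $\psi(E[q_j])$ is the kernel of the dual isogeny $\hat\psi$, and $\hat\psi\psi$ is multiplication by $q_j$. Hence $w_j$ is an involution.

Let $\chi$ be the isogeny with kernel $L_i+L_j$. Both $w_iw_j$ and $w_jw_i$ take our point to the target of $\chi$, with the subgroups $\chi(E[q_i])$, $\chi(E[q_j])$, and $\chi(L_l)$ for $l\ne i,j$. This proves (W1). Property (W2) holds because $\psi$ depends only on $(\xi,L_j)$ and is a linear isomorphism on $q_i$-torsion for $i\ne j$.

The $i$-lines correspond to isomorphism classes of supersingular curves with a cyclic subgroup of order $\prod_{j\ne i}q_j$. On functions of these lines, $D_i\E_iw_i\E_i$ is the adjacency operator of the $q_i$-isogeny graph with Borel level structure. It is self-adjoint because $w_i$ is an involution. We use the following theorem~\cite[Theorem 1.4]{CL}, which goes back to Pizer~\cite{Pz}: if $p$ and $q$ are distinct primes that do not divide the level, then the supersingular $q$-isogeny graph with Borel level structure has $q+1$ as a simple eigenvalue, and all its other eigenvalues have absolute value at most $2\sqrt q$. Since $2\sqrt{q_i}/D_i\le2/\sqrt{D_i}$, this proves (W3).

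For our parameters, $p=O(n)$ and $q_i=(\log n)^{O(1)}$. The curves, torsion bases, and isogenies can therefore be found in deterministic time polynomial in $n$, by enumeration over $\F_{p^2}$, Berlekamp's factoring algorithm, and V\'elu's formulas. \qed

\section{Error reduction: Proof of Lemma~\ref{l:red}}\label{a:red}
Put $\delta=1/10$, $\eta=\delta/(8K)$, and $\alpha'=\eta^2/(4K)$. Take $\Delta$ so large that $\lambda\le\eta/(4K)$, and that there is a systematic binary linear code with $D_1$ message bits, $D_1$ check bits, and distance at least $\delta D_1$. Pad $y$ with zeros to an array on $X$. Let $Gy$ consist of the check bits of $y$ and of $w_1y$ on all $1$-lines. There are $2n\le4N$ of these, and we pad with zeros. We obtain two families of local codewords, and each bit of $y$ lies in one codeword of each family.

Every received local word that is within distance $\eta D_1$ of a codeword proposes to flip the message bits where they differ. The circuit flips each bit that is proposed at least once. This takes $O(N)$ gates.

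A local word that proposes to flip a correct bit has at least $\delta D_1/2$ errors. There are at most $4t/(\delta D_1)$ such words, so they create at most $4\eta t/\delta=t/(2K)$ new errors.

An old error survives only if both its local words have more than $\eta D_1$ errors. In each family, such words cover a subset of $X$ of density at most $\sigma=t/(\eta n)\le\eta/(4K)$. By~\eqref{e:mix}, the number of surviving errors is at most
\[
n\sigma(\sigma+\lambda)\le\frac t\eta\cdot\frac\eta{2K}=\frac t{2K}.
\]
Thus at most $t/K$ errors remain. \qed

\end{document}
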